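# ON THE SAMPLE ERROR OF CONVEX HYPOTHESIS SPACES

Claude

*Autonomous unpublished manuscript*

## Introduction

**(1)** Our subject is the number of examples that least squares needs when the hypothesis space is convex.

Let $X$ be a compact metric space, $\mathcal H$ a compact convex subset of $\mathcal C(X)$, and $M>0$. A probability measure $\rho$ on $X\times\mathbb R$ is *admissible* if $|f(x)-y|\le M$ almost everywhere for each $f\in\mathcal H$. Put $\mathcal E(f)=\int(f(x)-y)^2d\rho$, and let $\mathcal E_{\mathbf z}(f)$ be the corresponding mean over a sample $\mathbf z$ of $m$ independent examples. Minimizers of these two functions on $\mathcal H$ are written $f_{\mathcal H}$ and $f_{\mathbf z}$, the latter chosen measurably. Put $\mathcal E_{\mathcal H}(f)=\mathcal E(f)-\mathcal E(f_{\mathcal H})$. Theorem C\* of Cucker and Smale [7] bounds the *sample error* $\mathcal E_{\mathcal H}(f_{\mathbf z})$ for admissible $\rho$:

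$$\operatorname{Prob}\{\mathcal E_{\mathcal H}(f_{\mathbf z})>\varepsilon\}\le \mathcal N\Big(\mathcal H,\frac{\varepsilon}{24M}\Big)e^{-m\varepsilon/288M^2}.$$

Here $\mathcal N$ is the covering number in the uniform norm.

A set $F$ of functions *$t$-shatters* the points $u_1,\dots,u_k$, with *levels* $s_1,\dots,s_k$, if for every $\sigma\in\{\pm1\}^k$ some $f\in F$ satisfies $\sigma_i(f(u_i)-s_i)\ge t$ for all $i$. The supremum of such $k$ is the fat-shattering dimension $d_F(t)$ of Kearns and Schapire [8]. We write $d=d_{\mathcal H}$. The $2^k$ functions involved are at least $2t$ apart, so $2^{d(t)}\le\mathcal N(\mathcal H,t/2)$.

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. Under the hypotheses of Theorem C\* we prove

$$\operatorname{Prob}\{\mathcal E_{\mathcal H}(f_{\mathbf z})>\varepsilon\}\le 2^{d(c\varepsilon/M)}e^{-cm\varepsilon/M^2}.\tag{1}$$

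This follows from a finer estimate, Theorem B, whose dependence on the function $d$ is the best possible. We also find a non-random $\bar f\in\mathcal H$ such that

$$\operatorname{Prob}\Big\{\int(f_{\mathbf z}-\bar f)^2d\rho>\varepsilon\Big\}\le 2^{d(c\sqrt\varepsilon)}e^{-cm\varepsilon/M^2}.\tag{2}$$

The scale has now passed from $\varepsilon$ to $\sqrt\varepsilon$, and the resulting variance bound is sharp for each individual $\mathcal H$. Both results rest on Theorem A: *for a convex set, the worst-case local $\mathcal L^2$ entropy is equivalent to $d$, with no logarithmic factor.*

**(2)** Three cases show what these estimates give.

*Case 1.* If $\mathcal H$ lies in a space of dimension $N$, then $d\le N$, and (1) gives the familiar order $M^2N/m$.

*Case 2.* If $d(t)\le\ln^a(eM/t)$ for $t\le M$, then (1) gives the order $M^2(\ln m)^a/m$. The general entropy bound recalled below gives the exponent $a+1$.

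*Case 3.* If $d(t)\le(M/t)^p$ with $p>2$, Theorem B gives the known order $m^{-1/p}$. By (2), the variance of $f_{\mathbf z}$ is at most of the smaller order $m^{-2/(2+p)}$, for every admissible $\rho$.

**(3)** Bounds like (1) with additional logarithms go back to Lee, Bartlett and Williamson [13] and to Mendelson [16]. The sharpest general method bounds the sample error by a localized Rademacher average [4], [9], [15], which must then be estimated. The entropy bound of Mendelson and Vershynin [17] does this with $d(t)\ln(M/t)$ in place of $d(t)$. Rudelson and Vershynin [19] removed the logarithm from the unlocalized entropy integral. They also removed it from the entropy itself under a regularity condition on $d$, which covers power laws. The uniform convergence bounds of [6], [3] lead to sample sizes quadratic in $1/\varepsilon$.

Without convexity the logarithm is necessary, whatever the learning rule [18, Theorem 6]. We show that convexity always removes it.

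The closest predecessor of (2) is due to Kur, Putterman and Rakhlin [10]. They found that the variance of least squares on a convex class is bounded by the minimax rate. They assume Gaussian noise and a regression function in $\mathcal H$, and for random inputs they need further hypotheses or remainder terms comparing empirical and true norms. Inequality (2) needs only admissibility.

# Chapter I: Local Entropy

## 1. Shattering and packing

We use three elementary facts.

**(S1)** The function $d_F$ is nonincreasing. It does not grow if we subtract a fixed function from the elements of $F$, divide them by a fixed function $w\ge1$, or compose them with $T_b(u)=\max(-b,\min(u,b))$.

**(S2)** If $F$ is convex and $t$-shatters $u_1,\dots,u_k$ with levels $s$, then every vector in $s+[-t,t]^k$ is the restriction of an element of $F$. To see this, fix the coordinates one at a time by convex combinations.

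**(S3)** If $d_F(t)=0$, any two elements of $F$ differ by less than $2t$ everywhere. If $F$ lies in a linear space of dimension $k$, then $d_F\le k$.

Let $\|\ \|_\nu$ be the norm of $\mathcal L^2_\nu(X)$. Define $\mathcal P(F,r)$ as the supremum of $|A|$ over all probability measures $\nu$, all $f_0\in F$ and all finite $A\subset F$ such that

$$\|f-f_0\|_\nu\le r\quad(f\in A),\qquad \|f-f'\|_\nu>r/2\quad(f\ne f'\in A).$$

**Theorem A.** *For every convex set $F$ of measurable functions and every $r>0$,*

$$\tfrac13\,d_F(r)\le\ln\mathcal P(F,r)\le C\,d_F(r/24).$$

*Remark 1.* No boundedness is assumed, but convexity is essential. On a set of $n$ points, the zero function and the indicators of single points have $d_F\le1$ and $\mathcal P(F,n^{-1/2})>n$.

The proof occupies the rest of this chapter. The difficulty is that a function in a ball of radius $r$ may take values far larger than $r$. We use convexity to locate these values, and then remove them by a change of density, a device familiar from Banach space theory.

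## 2. Packing in measure

The first lemma is essentially known; compare [1], [17], [19]. The halving argument is adapted from [2].

**Lemma 1.** *Let $b\ge1$, $0<\beta\le1$, let $v\ge1$ be an integer, and let $\mu$ be a measure with $0<\mu(X)\le2$. Let $A$ be a finite set of measurable functions $X\to[-b,b]$ with $d_A(1)\le v$. If $\mu\{|f-f'|\ge3\}>\beta$ for all distinct $f,f'\in A$, then*

$$\ln|A|\le Cv\ln^2(2b/\beta).$$

*Proof.* Let $\ell=\ln|A|$; we may assume $\ell\ge v$. Draw $n=\lceil4\ell/\beta\rceil$ points from $\mu/\mu(X)$. A given pair of functions differs by less than $3$ at all of them with probability at most $e^{-n\beta/2}\le|A|^{-2}$. So we can fix $u_1,\dots,u_n$ such that every pair differs by at least $3$ at some $u_i$.

For $B\ge1$ and $L\ge0$, writing $B^k=(Bn/v)^k(v/n)^k$ gives

$$\sum_{k\le L}\binom nkB^k\le(Bn/v)^Le^v.\tag{3}$$

For $V\subset A$, let $N(V)$ count the pairs $(I,s)$, with $I\subset\{1,\dots,n\}$ and $s\in\mathbb Z^I$, such that $V$ $1$-shatters $(u_i)_{i\in I}$ with levels $s$. The empty $I$ counts when $V\ne\emptyset$. By (3), $N(A)\le(2ebn/v)^v$.

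Fix $i$ and $V\neq\emptyset$. For $a\in\mathbb Z$ put

$$V_a^+=\{f\in V: f(u_i)\ge a+1\},\qquad V_a^-=\{f\in V: f(u_i)\le a-1\}.$$

A pair counted for both sets does not involve $i$. Adjoining $i$ with level $a$ turns it into a pair counted for $V$ and for neither subset. Hence $N(V)\ge N(V_a^+)+N(V_a^-)$. Let $a$ be the least integer with $N(V_a^+)\le N(V)/2$. Then also $N(V_{a-1}^-)\le N(V)/2$.

Now encode $f\in A$. Start from $V=A$ and run through $i=1,\dots,n$, with $a$ as just defined. If $a-2<f(u_i)<a+1$, do nothing. Otherwise record $(i,\lfloor f(u_i)\rfloor)$ and replace $V$ by whichever of $V_a^+$, $V_{a-1}^-$ contains $f$.

There are at most $L=\log_2N(A)$ entries in the record. The record determines the whole run, so two functions with the same record differ by less than $3$ at every $u_i$, and are therefore equal. By (3), $|A|\le(4bn/v)^Le^v$. Since $n\le5\ell/\beta$,

$$\frac\ell v\le C\ln^2\Big(\frac{20b}\beta\cdot\frac\ell v\Big),$$

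and the lemma follows. □

## 3. Locating the large values

**Lemma 2.** *Let $K$ be a convex set of measurable functions with $d_K(1)\le v$, where $v\ge1$, and let $0<\mu(X)\le2$. Let $A\subset K$ be finite and nonempty, with $\|f\|_\mu\le1$ for $f\in A$. For every integer $k\ge4$ there are $U\subset X$ and $A'\subset A$ such that*

$$\mu(U)\le\frac2k,\qquad \ln|A'|\ge\ln|A|-Cv\,\frac{\ln^2k}k,$$

*and $\mu(\{|f|>k^3\}\setminus U)\le9k^{-8}$ for all $f\in A'$.*

*Proof.* As in Maurey's empirical method, draw $f_1,\dots,f_k$ independently and uniformly from $A$. Their mean $h$ lies in $K$, and $\|h\|_\mu\le1$.

Let $q(x)=\mathbf Ef_1(x)^2$ and $U_0=\{q>k\}$. Then $\int q\,d\mu\le1$ and $\mu(U_0)\le1/k$. Let $D$ be the random set of points $x\notin U_0$ at which, for some $i$,

$$|f_i(x)|>k^3\qquad\text{and}\qquad\Big|\sum_{j\ne i}f_j(x)\Big|>k^3/2.$$

By independence and Markov's inequality for the squares,

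$$\mathbf E\mu(D)\le k\int_{X\setminus U_0}\frac q{k^6}\cdot\frac{4k^2q}{k^6}\,d\mu\le4k^{-8}.$$

Call the tuple $(f_1,\dots,f_k)$ *good* if $\mu(D)\le8k^{-8}$. At least half of all tuples are good.

Put $b=k^2/2$. Among the functions $T_bh$ arising from all tuples, choose a maximal family $\mathcal G$ such that $\mu\{|g-g'|\ge3\}>k^{-8}$ for distinct members. By (S1) and Lemma 1, $\ln|\mathcal G|\le Cv\ln^2k$. For $g\in\mathcal G$ define

$$U_g=U_0\cup\{|g|>b-3\},\qquad A_g=\big\{f\in A:\ \mu(\{|f|>k^3\}\setminus U_g)\le9k^{-8}\big\}.$$

Since $\|g\|_\mu\le1$ and $b-3\ge k$, we have $\mu(U_g)\le2/k$.

Take a good tuple. By maximality, there is $g\in\mathcal G$ for which $D'=\{|T_bh-g|\ge3\}$ has measure at most $k^{-8}$. Suppose $|f_i(x)|>k^3$ and $x\notin U_0\cup D\cup D'$. Then $|h(x)|>b$, so $|g(x)|>b-3$ and $x\in U_g$. Hence all $k$ members of the tuple belong to the same $A_g$.

Counting good tuples gives $|A|^k/2\le|\mathcal G|\max_g|A_g|^k$. Take $A'=A_g$ and $U=U_g$ for a maximizing $g$. □

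## 4. The change of density

*Proof of Theorem A.* For the upper bound, normalize so that $f_0=0$ and $r=1$, and let $v=d_F(1/24)$. If $v=0$, then $|A|\le1$ by (S3). So assume $1\le v<\infty$.

Choose $J>10$ so large that $\|(|f|-8^J)_+\|_\nu\le1/16$ for all $f\in A$. Starting from $A_J=A$ and $w_J=1$, we construct sets $A_j$ and weights $w_j\ge1$ for $j=J-1,\dots,10$. Write

$$\mu_j=w_j^2\,\nu,\qquad e_j(f)=\big\|(|f|-8^jw_j)_+\big\|_\nu.$$

Suppose $A_{j+1}$ and $w_{j+1}$ are given, with $\mu_{j+1}(X)\le2$. Division by $w_{j+1}$ is an isometry from $\mathcal L^2_\nu$ to $\mathcal L^2_{\mu_{j+1}}$. It preserves convexity, and (S1) applies to it. So we may use Lemma 2 for $F/w_{j+1}$, $A_{j+1}/w_{j+1}$, $\mu_{j+1}$ and $k=2^j$. We obtain a set $U$ and a subset $A_j\subset A_{j+1}$. Put $w_j=8w_{j+1}$ on $U$ and $w_j=w_{j+1}$ elsewhere. Then

$$\mu_j(X)\le\mu_{j+1}(X)+126\cdot2^{-j},\qquad\ln|A_j|\ge\ln|A_{j+1}|-Cv\,j^22^{-j}.$$

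Since $\sum_{j\ge10}2^{-j}=1/512$, the masses stay below $2$ and the construction continues.

On $U$ the threshold $8^jw_j$ equals the previous one. Off $U$ it is lower by $7k^3w_{j+1}$, and this matters only where $|f|/w_{j+1}>k^3$. Thus, for $f\in A_j$,

$$e_j(f)\le e_{j+1}(f)+7k^3(9k^{-8})^{1/2}=e_{j+1}(f)+21\cdot2^{-j}.$$

At the end we have $\ln|A|\le\ln|A_{10}|+Cv$, and $e_{10}(f)\le\frac1{16}+\frac{21}{512}<\frac18$ on $A_{10}$.

Put $b=8^{10}$, $\mu=\mu_{10}$ and $\phi_f=T_b(f/w_{10})$. Then $\|\phi_f-f/w_{10}\|_\mu=e_{10}(f)$. For distinct $f,f'\in A_{10}$ it follows that

$$\tfrac1{16}<\|\phi_f-\phi_{f'}\|_\mu^2\le\tfrac1{32}+4b^2\,\mu\{|\phi_f-\phi_{f'}|\ge\tfrac18\}.$$

The functions $24\phi_f$ have dimension at most $v$ at scale $1$. Lemma 1, with $\beta=1/(128b^2)$, gives $\ln|A_{10}|\le Cv$. This proves the upper bound.

For the lower bound, let $\nu$ be uniform on $k$ points that are $r$-shattered. By (S2), the center and the vertices of $s+[-r,r]^k$ are restrictions of elements of $F$. Two vertices within distance $r/2$ differ in at most $k/16$ coordinates. By Hoeffding's inequality, at most a fraction $e^{-k/3}$ of the vertices are this close to a given one. A maximal separated set of vertices therefore has at least $e^{k/3}$ elements. □

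A maximal separated set is a covering, so iteration gives the following.

**Corollary 1.** *For every probability measure $\nu$ and every $f_0\in\mathcal H$, the set $\{f\in\mathcal H:\|f-f_0\|_\nu\le R\}$ is covered by at most $\exp\big(C\sum_{l=0}^{j-1}d(2^{-l}R/24)\big)$ balls of radius $2^{-j}R$ with centers in $\mathcal H$.* □

# Chapter II: Sample Error

## 1. Two rates and some inequalities

Define

$$\omega_m=\max\Big\{\frac{M^2}m,\ \sup_{t>0}\min\Big(t^2,\frac{M^2d(t)}m\Big)\Big\},\qquad \psi_m=\omega_m+M\int_0^{\sqrt{\omega_m}}\min\Big(1,\sqrt{\frac{d(t)}m}\Big)dt.$$

In all proofs we rescale so that $M=1$, and we write $\omega,\psi$. By definition,

$$m\omega\ge1,\qquad d(t)\le m\omega\quad\text{for }t>\sqrt\omega.\tag{4}$$

Since $\mathcal H$ is separable, the suprema below can be taken over countable sets, and admissibility holds almost everywhere for all $f$ at once. In particular $|f-f'|\le2$ almost everywhere for $f,f'\in\mathcal H$.

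We write $\|\ \|_\rho$ for the $\mathcal L^2$ norm of the marginal $\rho_X$. For a list $\mathbf x=(x_1,\dots,x_m)$, let $\|\ \|_{\mathbf x}$ be the $\mathcal L^2$ norm of its empirical measure, and let $\langle\xi,g\rangle_{\mathbf x}=\frac1m\sum\xi_ig(x_i)$. The letter $\sigma$ denotes independent uniform signs.

Besides symmetrization and contraction [12], we use the following consequence of Talagrand's inequality [20, Theorem 1.4]. Let $\phi$ range over a countable class with $|\phi|\le2$, and let the $z_i$ be independent. Put $Z=\sup_\phi\frac1m\sum\phi(z_i)$ and $V=\mathbf E\sup_\phi\frac1m\sum\phi(z_i)^2$. Then

$$\operatorname{Prob}\{|Z-\mathbf EZ|\ge t\}\le C\exp\Big(-\frac{cmt^2}{V+t}\Big).\tag{5}$$

From now on $r=25\sqrt\omega$. A *net* for $\nu$ is a maximal subset of $\mathcal H$ whose mutual $\mathcal L^2_\nu$ distances exceed $r$.

**Lemma 3.** *Let $\mathcal G$ be a net for $\nu$ and let $f_0\in\mathcal H$.*

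(a) *For $\lambda>0$ we have $\sum_{g\in\mathcal G}e^{-\lambda m\|g-f_0\|_\nu^2}\le e^{C_\lambda m\omega}$, where $C_\lambda$ depends only on $\lambda$.*

(b) *Let $\nu$ be the empirical measure of $\mathbf x$. Let $\xi_i$ be independent and centered, with $|\xi_i|\le1$. If the functions $h_g$ satisfy $\|h_g\|_{\mathbf x}\le6\|g-f_0\|_{\mathbf x}$, then*

$$\mathbf E\max_{g\in\mathcal G}\big(\langle\xi,h_g\rangle_{\mathbf x}-\tfrac12\|g-f_0\|_{\mathbf x}^2\big)\le C\omega.$$

*Proof.* A ball of radius $r/2$ contains at most one point of $\mathcal G$. By Corollary 1 and (4), at most $e^{C(j+1)m\omega}$ points of $\mathcal G$ lie within $2^jr$ of $f_0$. The sum in (a) is therefore at most

$$e^{Cm\omega}+\sum_{j\ge1}e^{(C(j+1)-\lambda4^{j-1})m\omega}.$$

Since $m\omega\ge1$, this proves (a).

Let $Y_g$ be the variable in (b). Hoeffding's lemma gives $\mathbf Ee^{mY_g/72}\le e^{-m\|g-f_0\|_{\mathbf x}^2/288}$. Sum over $g$, and use (a) and Jensen's inequality. □

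**Lemma 4.** *Let $f_0\in\mathcal H$ and $G=\mathcal H-f_0$. Suppose $|g|\le2$ $\nu$-almost everywhere for $g\in G$, and draw $\mathbf x$ from $\nu^m$. Then*

$$\mathbf E\sup_{g\in G}\big(\|g\|_{\mathbf x}^2-2\|g\|_\nu^2\big)\le C\omega,\qquad\mathbf E\sup_{g\in G}\big(\|g\|_\nu^2-2\|g\|_{\mathbf x}^2\big)\le C\omega.$$

*Proof.* Use the identity $a-2b=\frac32(a-b)-\frac12(a+b)$ and symmetrize with an independent sample. Both expectations are then at most

$$\mathbf E\sup_{g\in G}\big(3\langle\sigma,g^2\rangle_{\mathbf x}-\|g\|_{\mathbf x}^2\big).$$

Fix $\mathbf x$ and a net $\mathcal G$ for its empirical measure. Given $g$, choose $g'\in\mathcal G-f_0$ within $r$ of it. Then $|\langle\sigma,g^2-g'^2\rangle_{\mathbf x}|\le r(2\|g'\|_{\mathbf x}+r)$ and $\|g\|^2_{\mathbf x}\ge\|g'\|_{\mathbf x}^2-2r\|g'\|_{\mathbf x}$. So the expression in parentheses is at most

$$\langle\sigma,3g'^2\rangle_{\mathbf x}-\tfrac12\|g'\|^2_{\mathbf x}+35r^2.$$

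Apply Lemma 3(b). □

## 2. Estimating the sample error

**Theorem B.** *Let $\mathcal H\subset\mathcal C(X)$ be compact and convex, and let $\rho$ be admissible. For $0<\delta<1$, with probability at least $1-\delta$,*

$$\mathcal E_{\mathcal H}(f_{\mathbf z})\le C\Big(\psi_m+\frac{M^2\ln(1/\delta)}m\Big).$$

*In particular, (1) holds for all $\varepsilon>0$.*

We work with the offset average of Liang, Rakhlin and Sridharan [15],

$$\Lambda(a)=\sup_{f_0\in\mathcal H}\ \sup_{\mathbf x\in X^m}\ \mathbf E\sup_{g\in\mathcal H-f_0}\big(a\langle\sigma,g\rangle_{\mathbf x}-\|g\|_{\mathbf x}^2\big),\qquad\Lambda=\Lambda(1).$$

For $0<\lambda\le1$,

$$\lambda^2\Lambda(a)\le\Lambda(\lambda a)\le\lambda\Lambda(a).\tag{6}$$

The first inequality comes from replacing $g$ by $\lambda g$, the second from $\|g\|^2\ge\lambda\|g\|^2$. Both hold for each fixed $f_0$ and $\mathbf x$.

Proposition 1 below is the standard localization argument [4], [9], [15]. The new estimate is Proposition 2.

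**Proposition 1.** *If $\varepsilon\ge C(\Lambda+\omega)$, then $\operatorname{Prob}\{\mathcal E_{\mathcal H}(f_{\mathbf z})>\varepsilon\}\le e^{-cm\varepsilon}$. Consequently $\mathbf E\,\mathcal E_{\mathcal H}(f_{\mathbf z})\le C(\Lambda+\omega)$.*

*Proof.* We may assume $\varepsilon\le1$. Let $G_\varepsilon=\{f-f_{\mathcal H}:f\in\mathcal H,\ \mathcal E_{\mathcal H}(f)\le\varepsilon\}$. By convexity, $\|g\|_\rho^2\le\varepsilon$ on $G_\varepsilon$ [7, Chapter I, Lemma 5]. Lemma 4 gives $\mathbf E\sup_{G_\varepsilon}\|g\|_{\mathbf x}^2\le2\varepsilon+C\omega$. Put

$$\ell_g=(f_{\mathcal H}+g-y)^2-(f_{\mathcal H}-y)^2,\qquad Z=\sup_{g\in G_\varepsilon}\frac1m\sum_i\big(\mathbf E\ell_g-\ell_g(z_i)\big).$$

Suppose $\mathcal E_{\mathcal H}(f_{\mathbf z})>\varepsilon$. Then some $f$ on the segment from $f_{\mathcal H}$ to $f_{\mathbf z}$ has $\mathcal E_{\mathcal H}(f)=\varepsilon$ and $\mathcal E_{\mathbf z}(f)\le\mathcal E_{\mathbf z}(f_{\mathcal H})$. Hence $Z\ge\varepsilon$.

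The function $\ell_g$ is bounded by $1$ and is $2$-Lipschitz in the value $g(x)$. Symmetrization, contraction and (6) give

$$\mathbf EZ\le4\,\mathbf E\sup_{G_\varepsilon}\langle\sigma,g\rangle_{\mathbf x}\le\tfrac18\big(\Lambda(32)+2\varepsilon+C\omega\big)\le\varepsilon/2.$$

Apply (5) with $V\le2\varepsilon^2+8(2\varepsilon+C\omega)\le C\varepsilon$. The leading constant is absorbed because $m\varepsilon\ge C$. Integrating the tail gives the bound on the mean. □

**Proposition 2.** $\Lambda\le C\psi$.

*Proof.* Fix $f_0$ and $\mathbf x$. Put $R=\sqrt\psi$ and

$$Z=\sup\{\langle\sigma,g\rangle_{\mathbf x}:g\in\mathcal H-f_0,\ \|g\|_{\mathbf x}\le R\}\ge0.$$

If $\|g\|_{\mathbf x}>R$, convexity gives $\langle\sigma,g\rangle_{\mathbf x}\le Z\|g\|_{\mathbf x}/R$. So the inner supremum defining $\Lambda$ is at most $Z+Z^2/(4R^2)$. It suffices to prove $(\mathbf EZ^2)^{1/2}\le C\psi$.

Let $R_j=2^{-j}R$ and $d_j=d(R_j/24)$. We apply Dudley's chaining to the coverings of Corollary 1. The links from level $j$ to level $j+1$ have length at most $2R_j$, and there are at most $\exp(C\sum_{l\le j}d_l)$ of them. The remainder after level $J$ contributes at most $R_J$. The subgaussian maximal inequality yields

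$$(\mathbf EZ^2)^{1/2}\le R_J+\frac C{\sqrt m}\sum_{j<J}R_j\Big(1+\sum_{l\le j}d_l\Big)^{1/2}\le R_J+\frac C{\sqrt m}\Big(R+\sum_{l<J}R_l\sqrt{d_l}\Big).$$

Take for $J$ the first index with $d_J>m$, or let $J\to\infty$ if there is none. Since $d$ is nonincreasing, the right side is at most

$$\frac{CR}{\sqrt m}+C\int_0^{R/24}\min\Big(1,\sqrt{d(t)/m}\Big)dt.$$

By (4), this is at most $C(\psi+R\sqrt\omega)\le C\psi$. □

*Proof of Theorem B.* The two propositions give the first assertion.

For (1), assume $\varepsilon\le1$ and put $\eta=c\varepsilon$. If $d(\eta)=0$, then $\mathcal E_{\mathcal H}(f_{\mathbf z})\le4\eta\le\varepsilon$ by (S3). For any $\eta$ with $d(\eta)\ge1$ we have

$$\omega\le\max\{\eta^2,\ d(\eta)/m\}.\tag{7}$$

Treating the cases $\sqrt\omega\le\eta$ and $\sqrt\omega>\eta$ separately gives $\psi\le2\eta+2d(\eta)/m$.

Let $\delta$ be the right side of (1); we may assume $\delta<1$. Then both $d(\eta)\ln2$ and $\ln(1/\delta)$ are at most $cm\varepsilon$. For small $c$, the bound in the first assertion is at most $\varepsilon$. □

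## 3. The fluctuations of the empirical minimizer

**Theorem C.** *Under the same hypotheses there is $\bar f\in\mathcal H$, not depending on the sample, such that for each $0<\delta<1$, with probability at least $1-\delta$,*

$$\|f_{\mathbf z}-\bar f\|_\rho^2\le C\Big(\omega_m+\frac{M^2\ln(1/\delta)}m\Big).$$

*In particular, (2) holds for all $\varepsilon>0$.*

The plan of combining a covering at the minimax scale with concentration of measure comes from [10].

*Proof.* For $g\in\mathcal H$ let $B_g=\{f\in\mathcal H:\|f-g\|_\rho\le r\}$, and define

$$F_{\mathbf z}(g)=\min_{f\in B_g}\mathcal E_{\mathbf z}(f),\qquad\Phi(g)=\mathbf EF_{\mathbf z}(g),\qquad R_g=\max_{f\in B_g}\|f-g\|_{\mathbf x}.$$

By Lemma 4, $\mathbf ER_g^2\le C\omega$.

We first show that $\Phi$ is strongly convex up to an error $C\omega$. Let $f\in B_g$ and $f'\in B_{g'}$ attain the two minima. Their midpoint lies in $B_{(g+g')/2}$, so

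$$F_{\mathbf z}\Big(\frac{g+g'}2\Big)\le\frac{F_{\mathbf z}(g)+F_{\mathbf z}(g')}2-\frac14\|f-f'\|_{\mathbf x}^2.$$

Also $\|f-f'\|_{\mathbf x}^2\ge\frac13\|g-g'\|_{\mathbf x}^2-R_g^2-R_{g'}^2$. Choose $\bar f$ with $\Phi(\bar f)\le\inf\Phi+\omega$, set $g'=\bar f$, and take expectations. For an absolute constant $C_1\ge1$ we get

$$\Phi(g)-\Phi(\bar f)\ge\tfrac16\|g-\bar f\|_\rho^2-C_1\omega\qquad(g\in\mathcal H).$$

Now fix $g$ with $s^2=\|g-\bar f\|_\rho^2\ge12C_1\omega$. Writing $Z_g=\mathcal E_{\mathbf z}(g)-F_{\mathbf z}(g)$, we have

$$F_{\mathbf z}(g)-F_{\mathbf z}(\bar f)=\big(\mathcal E_{\mathbf z}(g)-\mathcal E_{\mathbf z}(\bar f)\big)-Z_g+Z_{\bar f}.$$

The left side has mean at least $s^2/12$. If it is nonpositive, one of the three terms on the right deviates from its mean by at least $s^2/36$.

Inequality (5) applies to each term. The first involves a single function, with $V\le4s^2$. The variable $Z_g$ is the supremum over $f\in B_g$ of the empirical mean of $(g-y)^2-(f-y)^2$, so $V\le4\mathbf ER_g^2\le Cs^2$. The same holds for $Z_{\bar f}$. Hence, for an absolute $\lambda>0$,

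$$\operatorname{Prob}\{F_{\mathbf z}(g)\le F_{\mathbf z}(\bar f)\}\le Ce^{-2\lambda ms^2}.$$

Let $\mathcal G$ be a net for $\rho_X$. Some $g\in\mathcal G$ has $f_{\mathbf z}\in B_g$, and this $g$ satisfies $F_{\mathbf z}(g)\le F_{\mathbf z}(\bar f)$. For $u\ge12C_1\omega$, a union bound and Lemma 3(a) give

$$\operatorname{Prob}\{\|f_{\mathbf z}-\bar f\|_\rho>r+\sqrt u\}\le Ce^{-\lambda mu}\sum_{g\in\mathcal G}e^{-\lambda m\|g-\bar f\|_\rho^2}\le e^{Cm\omega-\lambda mu}.$$

This proves the first assertion. Inequality (2) follows from (S3) and (7) with $\eta=c\sqrt\varepsilon$, as in the proof of (1). □

*Remark 2.* By Jensen's inequality $\|\mathbf Ef_{\mathbf z}-\bar f\|_\rho^2\le C\omega_m$, so the mean $\mathbf Ef_{\mathbf z}$ may be used as $\bar f$. One should not expect $f_{\mathcal H}$ to serve, since least squares can have a large bias [10], [21].

# Chapter III: Lower Bounds

## 1. Sharpness of the two rates

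Write $a\asymp b$ for $cb\le a\le Cb$, and let $f_\rho(x)=\mathbf E(y\mid x)$. Suprema over $\rho$ run over admissible measures. The condition $f_\rho\in\mathcal H$ is understood up to $\rho_X$-null sets. Let

$$\mathcal R(\mathcal H)=\inf_{\hat f}\sup_\rho\mathbf E\,\mathcal E_{\mathcal H}(\hat f),$$

where the infimum is over learning rules that use $m$ examples and take values in $\mathcal H$.

**Theorem D.** *Let $\mathcal H$ be compact and convex, with uniform diameter between $M/\sqrt m$ and $M/2$.*

(a) *With $g$ ranging over non-random functions and $\hat f$ over all learning rules,*

$$\sup_\rho\inf_g\mathbf E\|f_{\mathbf z}-g\|_\rho^2\ \asymp\ \omega_m\ \asymp\ \inf_{\hat f}\sup_{\rho:\,f_\rho\in\mathcal H}\mathbf E\|\hat f-f_\rho\|_\rho^2.$$

(b) $\sup_\rho\mathbf E\,\mathcal E_{\mathcal H}(f_{\mathbf z})\asymp\mathcal R(\mathcal H)$.

(c) *There is a compact convex set $\mathcal H'$ of functions on a finite set such that $d_{\mathcal H'}\le d_{\mathcal H}$ and $\mathcal R(\mathcal H')\ge c\,\psi_m(\mathcal H)$.*

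Minimax risks are classically described through local entropy. See Birgé [5], whose use of nets we follow, and [14] for a recent treatment with known $\rho_X$. Part (a) gives a combinatorial description for unknown $\rho_X$.

Lecué [11] proved the optimality of least squares for convex hulls of finite sets, in the worst case over such sets. Part (b) holds for each $\mathcal H$ separately. Its proof starts from the random labelling argument of [15].

*Proof of* (a). The upper bound on the variance follows from Theorem C.

For the upper bound on the minimax risk, let $\hat f$ minimize $\mathcal E_{\mathbf z}$ over a net $\mathcal G$ for the empirical measure, chosen from $\mathbf x$ alone. Put $\xi_i=y_i-f_\rho(x_i)$, and compare $\hat f$ with a net point within $r$ of $f_\rho$. Conditionally on $\mathbf x$ this gives

$$\tfrac12\mathbf E\|\hat f-f_\rho\|_{\mathbf x}^2\le r^2+\mathbf E\max_{g\in\mathcal G}\big(2\langle\xi,g-f_\rho\rangle_{\mathbf x}-\tfrac12\|g-f_\rho\|_{\mathbf x}^2\big).$$

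Lemmas 3(b) and 4 then yield $\mathbf E\|\hat f-f_\rho\|^2_\rho\le C\omega$.

We turn to the lower bounds. The hypothesis on the diameter implies that $\omega\le1/4$, and that the supremum in the definition of $\omega$ is at least $\omega/4$. So $k=\lceil m\omega/5\rceil\le m\omega$ points $u_i$ are $t$-shattered for some $t\ge\sqrt{\omega/5}$, with levels $s_i$. By (S2), some $f_0\in\mathcal H$ has $f_0(u_i)=s_i$ for all $i$. Let $\rho_X$ be uniform on the $u_i$, and let $y=s_i\pm\frac12$ at $u_i$. Every such measure is admissible.

For the minimax risk we use Assouad's argument. Give $y$ the mean $s_i+\tau\sigma_i$, where $\tau^2=\omega/160$. Then $f_\rho\in\mathcal H$ by (S2). Changing one sign changes the law of the sample by at most $16\tau^2m/k\le1/2$ in relative entropy, hence by at most $1/2$ in total variation. So $\sigma_i(\hat f(u_i)-s_i)\le0$ with probability at least $1/4$, for each $i$. The risk averaged over $\sigma$ is at least $\tau^2/4$.

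For the variance, give $y$ the mean $s_i$. Let $S_i$ be the sum of $y-s_i$ over the examples at $u_i$. Then $\mathbf ES_i^2=m/(4k)$ and $\mathbf ES_i^4\le4(\mathbf ES_i^2)^2$. Hölder's inequality gives $\mathbf E|S_i|\ge\frac14\sqrt{m/k}$.

Put $b=\frac12\sqrt{k/m}$, so that $b/2\le t$. By (S2) we may compare $f_{\mathbf z}$ with an element of $\mathcal H$ taking the values $s_i+\frac b2\operatorname{sign}S_i$. This gives

$$\frac bm\sum_i|S_i|-\frac{b^2}4\le\mathcal E_{\mathbf z}(f_0)-\mathcal E_{\mathbf z}(f_{\mathbf z})\le\frac2m\sum_iS_i\,(f_{\mathbf z}-f_0)(u_i).$$

Take expectations. Since $\mathbf ES_i=0$, we may replace $f_0$ on the right by any fixed $g$. The Cauchy–Schwarz inequality gives $b^2/4\le2b\,(\mathbf E\|f_{\mathbf z}-g\|_\rho^2)^{1/2}$. Thus $\mathbf E\|f_{\mathbf z}-g\|_\rho^2\ge b^2/64\ge c\omega$. □

*Proof of* (b). By Proposition 1 it suffices to show

$$\mathcal R(\mathcal H)\ge c(\Lambda+\omega).\tag{8}$$

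Part (a) already gives $\mathcal R(\mathcal H)\ge c\omega$.

Fix $f_0\in\mathcal H$ and a list of $m$ points. Let $\mathbf u$ be this list repeated eight times. Let $\rho_\sigma$ be the empirical measure of the $8m$ pairs $(u_i,f_0(u_i)+\sigma_i/2)$. It is admissible, and

$$\mathcal E(f_0)-\mathcal E(f_0+g)=\langle\sigma,g\rangle_{\mathbf u}-\|g\|_{\mathbf u}^2.$$

Call this quantity the *gain* of $f_0+g$.

The mean of eight signs has expected modulus $35/128>1/4$. By Jensen's inequality and (6), the expected gain of $f_{\mathcal H}$ is at least the expectation in the definition of $\Lambda(1/4)$, evaluated at $f_0$ and the chosen list.

A rule $\hat f$ depends only on the signs at the $m$ sampled indices, so the other signs contribute zero to its expected gain. Let $\mathbf x$ be the sampled inputs. Bound what remains by a supremum over $\mathcal H-f_0$, and add an independent sign for each repeated draw of an index. By Jensen's inequality, this addition cannot decrease the expectation. The expected gain of $\hat f$ is therefore at most

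$$\mathbf E\sup_g\big(\tfrac18\langle\sigma,g\rangle_{\mathbf x}-\|g\|_{\mathbf u}^2\big)\le\tfrac12\Lambda(\tfrac14)+\tfrac12\mathbf E\sup_g\big(\|g\|_{\mathbf x}^2-2\|g\|_{\mathbf u}^2\big)\le\tfrac12\Lambda(\tfrac14)+C\omega,$$

where the last step is Lemma 4.

Subtract the two gains and optimize over $f_0$ and the list. We get $\mathcal R(\mathcal H)\ge\frac12\Lambda(\frac14)-C\omega\ge\Lambda/32-C\omega$. Together with $\mathcal R(\mathcal H)\ge c\omega$, this proves (8). □

*Proof of* (c). Let $t_j=2^{-j}\sqrt\omega$. We have $d(t_1)\ge m\omega$. This follows from the hypothesis on the diameter if $\omega=1/m$, and from the definition of $\omega$ otherwise.

Let $n$ be the largest power of two not exceeding $m$. For $j\ge1$, let $k_j$ be the largest power of two not exceeding $\min(d(t_j),m)$. Let $Q_j$ consist of the functions $\{1,\dots,m\}\to[-1,1]$ that vanish beyond $n$ and are constant on each of the $k_j$ consecutive blocks of length $n/k_j$. These sets increase with $j$. Put

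$$\mathcal H'=\sum_{j\ge1}t_{j+1}Q_j.$$

This set is compact and convex. Its elements are bounded by $t_1$, and its diameter is $\sqrt\omega\in[m^{-1/2},\frac12]$. So (8) applies to it.

Each element of $\mathcal H'$ is uniformly within $t_{j+1}$ of the span of $Q_j$. By (S3), $d_{\mathcal H'}(t)\le k_j\le d(t)$ for $t_{j+1}<t\le t_j$. For $t>t_1$ we have $d_{\mathcal H'}(t)=0$. Thus $d_{\mathcal H'}\le d$.

Since $t_2Q_1\subset\mathcal H'$ and $k_1\ge m\omega/2$, we have $\omega(\mathcal H')\ge\omega/16$. Taking $f_0=0$ and $\mathbf x=(1,\dots,m)$, and using Khintchine's inequality on each block,

$$\Lambda(\mathcal H')\ge c\sum_{j\ge1}t_j\sqrt{k_j/m}-t_1^2\ge c(\psi-\omega)-\omega/4.$$

These two estimates and (8) give $\mathcal R(\mathcal H')\ge c\psi$. □

## 2. Final remarks

*Remark 3.* Theorem B contains Theorem C\* up to the values of the absolute constants. We have not improved the numbers $24$ and $288$. No covering number in the uniform norm enters our estimates; compactness serves for finiteness, measurability and the existence of minimizers.

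*Remark 4.* The rate $\omega_m$ is exact for each space in Theorem D. The rate $\psi_m$ is exact in the worst case over convex spaces whose dimension is bounded by $d$, and we do not claim that every such space attains it. For an individual space, the worst-case expected sample error has the order $\Lambda+\omega$, by Proposition 1 and (8).

## References

[1] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler, *Scale-sensitive dimensions, uniform convergence, and learnability*, J. ACM **44** (1997).

[2] N. Alon, S. Hanneke, R. Holzman, and S. Moran, *A theory of PAC learnability of partial concept classes*, FOCS 2021.

[3] N. Alon, S. Hanneke, S. Moran, and T. Waknine, *Uniform convergence at optimal rate and scale*, arXiv:2610.24336.

[4] P. Bartlett, O. Bousquet, and S. Mendelson, *Local Rademacher complexities*, Ann. Statist. **33** (2005).

[5] L. Birgé, *Approximation dans les espaces métriques et théorie de l'estimation*, Z. Wahrsch. Verw. Gebiete **65** (1983).

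[6] R. Colomboni, E. Esposito, and A. Paudice, *An improved uniform convergence bound with fat-shattering dimension*, Inform. Process. Lett. **188** (2025).

[7] F. Cucker and S. Smale, *On the mathematical foundations of learning*, Bull. Amer. Math. Soc. **39** (2002), 1–49.

[8] M. Kearns and R. Schapire, *Efficient distribution-free learning of probabilistic concepts*, J. Comput. System Sci. **48** (1994).

[9] V. Koltchinskii, *Local Rademacher complexities and oracle inequalities in risk minimization*, Ann. Statist. **34** (2006).

[10] G. Kur, E. Putterman, and A. Rakhlin, *On the variance, admissibility, and stability of empirical risk minimization*, NeurIPS 2023.

[11] G. Lecué, *Empirical risk minimization is optimal for the convex aggregation problem*, Bernoulli **19** (2013).

[12] M. Ledoux and M. Talagrand, *Probability in Banach spaces*, Springer-Verlag, 1991.

[13] W.-S. Lee, P. Bartlett, and R. Williamson, *The importance of convexity in learning with squared loss*, IEEE Trans. Inform. Theory **44** (1998).

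[14] Y. Li and M. Neykov, *Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions*, arXiv:2611.17744.

[15] T. Liang, A. Rakhlin, and K. Sridharan, *Learning with square loss: localization through offset Rademacher complexity*, COLT 2015.

[16] S. Mendelson, *Improving the sample complexity using global data*, IEEE Trans. Inform. Theory **48** (2002).

[17] S. Mendelson and R. Vershynin, *Entropy and the combinatorial dimension*, Invent. Math. **152** (2003).

[18] A. Rakhlin, K. Sridharan, and A. Tsybakov, *Empirical entropy, minimax regret and minimax risk*, Bernoulli **23** (2017), 789–824.

[19] M. Rudelson and R. Vershynin, *Combinatorics of random processes and sections of convex bodies*, Ann. of Math. **164** (2006).

[20] M. Talagrand, *New concentration inequalities in product spaces*, Invent. Math. **126** (1996).

[21] *Risk and bias of least squares in convex and Lipschitz regression*, arXiv:2612.35456.
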